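# The Sharp Constant for Variance Reduction in Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to first order in $N$, how far the variance of a $p$th order smoothing spline can be reduced by combining its values at $N$ nearby points. We work at interior points, with a nonrandom smoothing parameter and a design that converges sufficiently fast to a positive continuous density. For every fixed combination whose real weights sum to one, the asymptotic variance is at least $e_p/N$ times that of the spline. The constant is explicit, with $e_1=1$, $e_2\approx0.874$ and $e_p\to1/2$. As $N\to\infty$, the bound is attained to first order without changing the leading bias. No nontrivial fixed combination of fewer than $2p+1$ points preserves that bias for all smooth functions, which corrects the three-point theorem of Paige, Sun and Wang (2007) when $p\ge2$. Under Hölder smoothness greater than $2p$, $N$ may grow with the sample size. We also obtain the same constant for clustered/longitudinal data under stronger design conditions.

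**Keywords:** Variance reduction; smoothing splines; equivalent kernel; Schur product; clustered/longitudinal data.

## 1 Introduction

We sharpen the variance reduction theorem for smoothing splines given in Paige, Sun and Wang (2007). Following Cheng et al. (2007), they replace the spline estimate at a point by a quadratic interpolant of three nearby estimates. We allow any number $N$ of points, arbitrary locations and weights of either sign, and ask for the smallest variance that is compatible with the original bias. Under the conditions of sections 3 and 4, the answer at interior points has the following features: (i) the asymptotic variance ratio is at least $e_p/N$, for an explicit constant $e_p$; (ii) bias preserving combinations attain this bound to first order as $N\to\infty$; (iii) $e_p<1$ for $p\ge2$, so that for large $N$ the reduction exceeds that from averaging $N$ independent estimates; (iv) exactly $2p+1$ points are needed before a fixed bias preserving combination can give any reduction; and (v) on Hölder classes of order $s>2p$, the ratio can tend to zero as a power of the smoothing parameter, and for normal errors we identify the limit on this rate for all estimators.

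Earlier work on this method treats particular combinations. For local linear estimators, Cheng et al. (2007) obtain the ratio $5/8$ with three points and $5/16$ with six. They remark in their section 6 that higher order kernels call for more than three points. Kogure (1998) studies polynomial interpolation of kernel density estimators. We know of no published lower bound for spline combinations. The difficulty is that, for $p\ge2$, both the weights and the correlations between spline estimates can be negative.

Our lower bound joins two known ideas. One is the Schur product inequality of Vybíral (2020). Hinrichs et al. (2022) and Krieg and Vybíral (2023) apply it to quadrature by placing convolution squares beneath a spectrum. The other is the use of an auxiliary function that is exact on a lattice, as in the energy bounds of Ventevogel and Nijboer (1979) and Cohn and Kumar (2007). The main new step is the construction of a mixture of convolution squares which lies beneath the spline spectrum and loses nothing in the constant.

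Section 2 recalls the three-point method and explains why it changes the bias when $p\ge2$. Section 3 gives the facts we need about equivalent kernels. Section 4 contains the main theorem and its proof. Section 5 treats generalized least squares (GLS) splines for clustered/longitudinal data, and section 6 gives numerical values.

## 2 Variance Reduction by Quadratic Interpolation

We observe
$$Y_j=\theta(x_j)+\epsilon_j,\qquad j=1,\dots,n, \tag{1}$$
where $x_j\in[0,1]$ and the errors are uncorrelated with mean zero and variance $\sigma^2>0$. The spline estimator $\hat\theta_\lambda$ minimizes
$$\frac1n\sum_{j=1}^n\{Y_j-u(x_j)\}^2+\lambda\int_0^1\{u^{(p)}\}^2$$
over $u\in W_2^p[0,1]$. Put $\gamma=\lambda^{1/2p}$.

Paige et al. (2007) estimate $\theta(x)$ by $\sum_{i=0}^2C_i\hat\theta_\lambda(x+\gamma t_i)$, where $t_i=(i-1-r)\delta$, $0<|r|<1$, $\delta>0$ and
$$C_0=r(r-1)/2,\qquad C_1=1-r^2,\qquad C_2=r(r+1)/2 .$$
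Their Theorem 1 asserts, for every $p$, that the variance is reduced and the bias changes by only $o(\lambda)$. Our comments refer to their technical report; a journal version appeared in 2009.

The assertion about the bias fails for $p\ge2$, because $\sum C_it_i^3=r(1-r^2)\delta^3$. For a uniform design and $\theta(t)=(t-x)^3$, formula (8) below gives the bias $r(1-r^2)\delta^3\gamma^3+o(\lambda)$, whereas the spline has bias $o(\lambda)$. Their proof replaces $O(\gamma^3)$ by $O(\lambda^{3/2})$, which is valid only for $p=1$. Averaging over $r=\pm1/\sqrt2$ does not remove the problem, since the fourth moment is then $-3\delta^4/4$.

## 3 Equivalent Kernel Functions

The equivalent kernel $K$ has Fourier transform $(1+\omega^{2p})^{-1}$; see Silverman (1984). It solves $(-1)^pK^{(2p)}+K=\delta_0$, and it decays exponentially together with its first $p$ derivatives. Define
$$\nu=\int K^2,\qquad S(\omega)=(1+\omega^{2p})^{-2},\qquad I=\int_{\mathbb R}S,$$
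$$\rho(t)=\frac{K*K(t)}{\nu}=\frac1I\int_{\mathbb R}S(\omega)e^{\mathrm i\omega t}\,d\omega .$$
Our constant is
$$e_p=\inf_{\delta>0}\sum_{k\in\mathbb Z}\rho(k\delta)=\frac1I\inf_{b>0}\Phi(b),\qquad \Phi(b)=b\sum_{j\in\mathbb Z}S(jb). \tag{2}$$
The two expressions agree by Poisson summation, with $b=2\pi/\delta$.

We use the following condition.

**(A1)** The design and $\lambda$ are nonrandom. The empirical distribution function $F_n$ of the design satisfies $\sup|F_n-F|\le D_n$, where $F$ has a continuous positive density $f$ on $[0,1]$. Also $\gamma\to0$ and $D_n=o(\gamma)$.

Random designs are covered by conditioning. For $s>2p$, put $d=\lceil s\rceil-1$. Let $\Theta_s$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,d$ are bounded by one and which satisfy $|\theta^{(d)}(t)-\theta^{(d)}(t')|\le|t-t'|^{s-d}$.

Below, $C$ and $c_0$ are positive constants, $\|\cdot\|$ and $\|\cdot\|_1$ are the $L_2$ and $L_1$ norms on $[0,1]$, and
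$$\|u\|_\gamma^2=\sum_{k=0}^p\gamma^{2k}\|u^{(k)}\|^2,\qquad a(u,v)=\int uv\,dF_n+\lambda\int_0^1u^{(p)}v^{(p)} .$$
For $\gamma\le1$, the standard interpolation inequalities give $\|u\|_\gamma^2\le C(\|u\|^2+\lambda\|u^{(p)}\|^2)$ and $\sup|u|\le C\gamma^{-1/2}\|u\|_\gamma$. Integration by parts gives
$$\Big|\int uv\,d(F_n-F)\Big|\le D_n\|(uv)'\|_1\le \frac{D_n}{\gamma}\|u\|_\gamma\|v\|_\gamma . \tag{3}$$
Hence $c_0\|u\|_\gamma^2\le a(u,u)\le C\|u\|_\gamma^2$ for large $n$. Define $w_y$ by requiring $a(w_y,v)=v(y)$ for all $v\in W_2^p[0,1]$. The normal equations then give
$$\hat\theta_\lambda(y)=\frac1n\sum_jw_y(x_j)Y_j,\qquad E\hat\theta_\lambda(y)-\theta(y)=-\lambda\int_0^1w_y^{(p)}\theta^{(p)} . \tag{4}$$

The next lemma is a version of the envelope bound and bias formula of Nychka (1995). We prove it under (A1) by the exponential weight argument of Combes and Thomas (1973).

**Lemma 1** *Assume (A1). There is $\varepsilon>0$ such that, for large $n$ and uniformly for $y$ in a compact subset of $(0,1)$,*
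$$\sum_{k=0}^p\gamma^k\big\|e^{\varepsilon|\cdot-y|/\gamma}w_y^{(k)}\big\|\le C\gamma^{-1/2}, \tag{5}$$
$$\int_0^1w_y\psi=\frac{\psi(y)}{f(y)}+o(1), \tag{6}$$
$$-\lambda\int_0^1w_y^{(p)}\theta^{(p)}=\frac{(-1)^{p-1}\lambda}{f(y)}\theta^{(2p)}(y)+o(\lambda). \tag{7}$$
*Here (6) is uniform over any bounded equicontinuous family of functions $\psi$. Formula (7) holds for each $\theta\in C^{2p}[0,1]$, and uniformly on $\Theta_s$.*

**Proof.** Let $\varphi(t)=\exp[\varepsilon\{1+(t-y)^2/\gamma^2\}^{1/2}]$, with $\varepsilon\le1$. Then $|(\varphi^{\pm1})^{(k)}|\le C\varepsilon\gamma^{-k}\varphi^{\pm1}$ for $1\le k\le p$. For small $\varepsilon$, Leibniz's rule gives
$$a(u/\varphi,\varphi u)\ge a(u,u)-C\varepsilon\|u\|_\gamma^2\ge c_0\|u\|_\gamma^2 .$$
When $u=\varphi w_y$, the left side equals $\varphi(y)u(y)\le C\gamma^{-1/2}\|u\|_\gamma$. Thus $\|\varphi w_y\|_\gamma\le C\gamma^{-1/2}$, and Leibniz's rule gives (5).

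In particular, $\|w_y\|_1\le C$, $\|w_y'\|_1\le C/\gamma$, and the integral of $|w_y|$ over $|t-y|>\sqrt\gamma$ tends to zero. Since $\int w_y\,dF_n=a(w_y,1)=1$, we have $\int w_yf=1+O(D_n/\gamma)$. Writing $\psi=(\psi/f)f$ proves (6).

Finally, take a smooth $\chi$ with compact support in $(0,1)$ which equals one on a neighborhood of the set of $y$'s. By (5) and integration by parts,
$$\int w_y^{(p)}\theta^{(p)}=(-1)^p\int w_y(\chi\theta)^{(2p)}+O(e^{-c_0/\gamma}).$$
Now (7) follows from (6). $\square$

## 4 Optimal Variance Reduction for Univariate Regression Models

An *$N$-point rule* consists of distinct real nodes $t_1,\dots,t_N$ and real weights $c_1,\dots,c_N$ with $\sum c_i=1$. It is *exact of degree $l$* if $\sum c_it_i^k=0$ for $1\le k\le l$. With $h=\{\lambda/f(x)\}^{1/2p}$, put
$$\tilde\theta_\lambda(x)=\sum_{i=1}^Nc_i\hat\theta_\lambda(x+ht_i),\qquad R=\sum_{i,j=1}^Nc_ic_j\rho(t_i-t_j).$$
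The rule may depend on $n$. We call a sequence of rules *admissible* if
$$\sum|c_i|=O(1),\qquad\gamma\max|t_i|\to0,\qquad N\gamma\to0,\qquad ND_n^2/\gamma^2\to0 .$$
Every fixed rule is admissible under (A1). An estimator *preserves the bias* if its expectation is $E\hat\theta_\lambda(x)+o(\lambda)$.

**Theorem 1** *Assume (A1), and fix $p\ge1$ and $x\in(0,1)$.*

*(a) For every admissible sequence of rules and every $\theta\in C^{2p}[0,1]$,*
$$E\tilde\theta_\lambda(x)-\theta(x)=\frac{(-1)^{p-1}\lambda}{f(x)}\theta^{(2p)}(x)+\Big\{\sum_ic_i\theta(x+ht_i)-\theta(x)\Big\}+o(\lambda), \tag{8}$$
$$\operatorname{Var}\tilde\theta_\lambda(x)=\frac{\sigma^2\nu}{nhf(x)}\,R\,\{1+o(1)\}. \tag{9}$$
*Every $N$-point rule satisfies*
$$R\ge e_p/N. \tag{10}$$
*Moreover, $e_1=1$, $1/2<e_p<1$ for $p\ge2$, and $e_p\to1/2$ as $p\to\infty$.*

*(b) A fixed rule preserves the bias for all $\theta\in C^{2p}[0,1]$ if and only if it is exact of degree $2p$. Let $R_p(N)$ be the infimum of $R$ over such $N$-point rules. Then $R_p(N)=1$ for $N\le2p$, $R_p(2p+1)\le1/2$, and*
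$$\frac{e_p}{N}\le R_p(N)\le\frac{e_p}{N-2p+1}+\frac{C}{N^2}\qquad(N\ge2p+1), \tag{11}$$
*where $C$ depends only on $p$.*

*(c) Let $s>2p$. Suppose that $N\to\infty$, $N=o(\gamma^{2p/s-1})$ and $ND_n^2/\gamma^2\to0$. Then there is an admissible sequence of $N$-point rules which preserves the bias uniformly on $\Theta_s$ and satisfies*
$$\frac{\operatorname{Var}\tilde\theta_\lambda(x)}{\operatorname{Var}\hat\theta_\lambda(x)}=\frac{e_p+o(1)}{N}.$$

*(d) Let $s>2p$ and let the errors be independent and normal. Any estimator $\check\theta$, linear or not, which preserves the bias uniformly on $\Theta_s$ satisfies*
$$\gamma^{2p/s-1}\,\frac{\sup_{\theta\in\Theta_s}\operatorname{Var}_\theta\check\theta}{\operatorname{Var}\hat\theta_\lambda(x)}\to\infty .$$

**Remark** Inequality (10) places no restriction on the signs or sizes of the weights, or on the separation of the nodes.

**Remark** If $D_n=O(\gamma^{3/2})$, the last hypothesis of (c) follows from the others. This holds almost surely for an independent sample from $f$ at the usual rate $\gamma\asymp n^{-1/(4p+1)}$. For normal errors, (c) and (d) then show that the attainable orders of the variance ratio on $\Theta_s$ are exactly those strictly larger than $\gamma^{1-2p/s}$.

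The classical spline is the one-point rule with $t_1=0$, so $R$ is the asymptotic variance ratio. By (11), $R_p(N)=e_p/N+O(N^{-2})$. Since (10) also covers rules that change the bias, preserving the bias costs nothing in the leading term. For comparison, the ratio for the three-point rule with $r=\pm1/\sqrt2$ tends to $5/8$ as $\delta\to\infty$.

The proof of (10) uses three lemmas. Let $\mathcal A$ be the cone of integrable functions which are mixtures, with respect to a positive measure, of functions $g*g$ with $g$ even, nonnegative and integrable. The triangle $\Lambda_r(y)=(r-|y|)_+$ is the convolution square of the indicator of $[-r/2,r/2]$. For a rule, write $\hat c(\omega)=\sum_j c_je^{\mathrm i\omega t_j}$, so that $R=I^{-1}\int|\hat c|^2S$.

**Lemma 2** (Vybíral, 2020) *If $Q\in\mathcal A$, then $\int|\hat c|^2Q\ge N^{-1}\int Q$ for every $N$-point rule.*

**Proof.** By Tonelli's theorem and scaling, we may take $Q=g*g$ with $\int g=1$. Let $\hat g$ be the Fourier transform of $g$. The matrix $G=(\hat g(t_i-t_j))$ is real and positive semidefinite, with unit diagonal. The symmetric matrix $\Xi=G^{1/2}\operatorname{diag}(c_i)G^{1/2}$ therefore has trace one, and
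$$\int|\hat c|^2Q=\sum_{i,j}c_ic_jG_{ij}^2=\operatorname{tr}(\Xi^2)\ge\frac{(\operatorname{tr}\Xi)^2}{N}=\frac1N.\qquad\square$$

The next lemma collects the properties of $S$ that we need. Put $Z=15\,\Lambda_{0.06}*\Lambda_{0.06}$ if $p=2$, and $Z=0$ if $p\ge3$.

**Lemma 3** *For $p\ge2$ there are numbers $0<\omega_0<b$ such that:*

*(i) $\Phi'(b)=0$;*

*(ii) $S'''\le0$ on $[b,\infty)$;*

*(iii) $\{1-S(\omega)\}/\omega^2$ is nondecreasing on $(0,\omega_0]$;*

*(iv) $|S'(\omega)|+|S'(2b-\omega)|\ge2|S'(b)|$ for $\omega_0\le\omega\le b$;*

*(v) $S^{(4)}(b+y)\ge Z''(y)$ for $y>0$, and $S^{(4)}\ge0$ on $[2b,\infty)$.*

**Proof.** Put $q=2p$, $z=z(\omega)=(1+\omega^q)^{-1}$ and $J=2qz^2(1-z)$. Since $S=z^2$ and $\omega z'=-qz(1-z)$, for $\omega>0$ we have
$$-\omega S'=J,\qquad \omega^2S''=J(qA_2+1),\qquad-\omega^3S'''=J(q^2A_3+3qA_2+2),$$
$$\omega^4S^{(4)}=JB,\qquad B=q^3A_4+6q^2A_3+11qA_2+6,$$
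where
$$A_2=2-3z,\qquad A_3=4-15z+12z^2,\qquad A_4=8-57z+108z^2-60z^3 .$$
These three polynomials, and hence $B$, decrease on $0\le z\le3/8$.

We make three observations. First,
$$\Phi'(b)=1-2\sum_{j\ge1}H\{z(jb)\},\qquad H(z)=(2q-1)z^2-2qz^3 .$$
For $0<z\le1/2$, $H$ is positive and increases in both $z$ and $q$. Also $\Phi'(b)\to1$ as $b\to\infty$. Second, the derivative of the function in (iii) has the sign of $qz^2-1-z$. Third, if $\omega_1\le b$ and $S'''\le0$ on $[\omega_1,\infty)$, then $|S'|$ is convex there, and the inequality in (iv) holds on $[\omega_1,b]$.

*The case $q\ge6$.* For $q=6$ we have $H(1/4)=1/2$, so $\Phi'$ has a zero $b$ with $z(b)<1/4$. For $q\ge8$ we have $H(0.21)>1/2$, so there is a zero with $z(b)<0.21$. Property (v) follows from $B(1/4)=210$ when $q=6$, and from the positivity of $A_2,A_3,A_4$ at $0.21$ when $q\ge8$.

Take $\omega_0=1$. Then (iii) holds because $qz^2\ge1+z$ for $z\ge1/2$. Define $\omega_1$ by $z(\omega_1)=3/8$. Since $A_2$ and $A_3$ are positive on $[0,3/8]$, we have $S'''\le0$ on $[\omega_1,\infty)$, which gives (ii). Furthermore,
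$$\frac{|S'(\omega_1)|}{|S'(b)|}=\frac b{\omega_1}\cdot\frac{45/512}{z(b)^2\{1-z(b)\}} .$$
This exceeds $(9/5)^{1/6}(15/8)>2$ when $q=6$, and $(45/512)/0.035>2$ when $q\ge8$. As $|S'|$ decreases on $[1,\infty)$, (iv) also holds on $[1,\omega_1]$.

*The case $q=4$.* If $z(b)=0.34$, then $z(2b)>0.03$, and $H(0.34)+H(0.03)=0.500852$. Thus $\Phi'(b)<0$. If $z(b)=1/3$, then
$$\sum_{j\ge1}H\{z(jb)\}\le\frac{13}{27}+\frac74\sum_{j\ge2}j^{-8}<0.49,$$
and $\Phi'(b)>0$. So there is a zero with $1/3<z(b)<0.34$. It satisfies $1.18<b<2^{1/4}<1.19$.

Take $\omega_0=0.8$, so that $0.7<z(\omega_0)<0.75$. This gives (iii). Since $qA_2+1=9-12z$, it also shows that $|S'|$ decreases on $[0.8,\infty)$. We have $-\omega^3S'''=6J(1-2z)(15-16z)$, so we may take $\omega_1=1$, and (ii) holds. For $0.8\le\omega\le1$,
$$|S'(\omega)|+|S'(2b-\omega)|\ge|S'(1)|+|S'(1.6)|>1.07,$$
whereas $|S'(b)|\le8(0.34)^2(0.66)/1.18<0.52$. This proves (iv).

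For (v), note that $B(z)=990-5220z+8064z^2-3840z^3$, so that
$$B(0.34)>-3.6,\qquad B(1/3)>0,\qquad B(0.32)>19 .$$
The function $Z''(y)$ equals $15(3y-0.12)$ on $[0,0.06]$, equals $15(0.12-y)$ on $[0.06,0.12]$, and vanishes for $y\ge0.12$.

If $0<y\le0.01$, then at $\omega=b+y$ we have $J<0.62$ and $\omega^4>1.9$. Hence $S^{(4)}(b+y)>-1.2$, while $Z''(y)\le-1.35$. If $y\ge0.01$, then $z(b+y)<1/3$ and $S^{(4)}(b+y)\ge0$. This suffices except on $[0.04,0.12]$, outside of which $Z''\le0$. On that interval $1/4<z(b+y)<0.32$, so $J>3/8$ and $(b+y)^4<3$. Therefore $S^{(4)}(b+y)>2$, while $Z''(y)\le0.9$. $\square$

**Lemma 4** *For $p\ge2$ and $b$ as in Lemma 3, there is $Q\in\mathcal A$ with $Q\le S$ and $\int Q=\Phi(b)$.*

**Proof.** Define
$$k(y)=\sum_{j\ge1}jS''(|y|+jb),\qquad Q=\Lambda_b*k,\qquad\beta=-\sum_{j\ge1}jS'(jb).$$
The series may be integrated and differentiated termwise, because $S^{(l)}(\omega)=O(\omega^{-4p-l})$. Property (i) says that $\Phi(b)=2b^2\beta$. Hence $\int Q=b^2\int k=2b^2\beta=\Phi(b)$.

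First we show that $Q\in\mathcal A$. By (v), $(k-Z)''\ge0$ on $(0,\infty)$. Two integrations by parts give
$$k=Z+\int_0^\infty\Lambda_r\,(k-Z)''(r)\,dr .$$
Thus $k\in\mathcal A$. The convolution of $g_1*g_1$ with $g_2*g_2$ is the convolution square of $g_1*g_2$, so $Q\in\mathcal A$ as well.

Next we show that $Q\le S$. By symmetry we may take $\omega\ge0$. Put
$$P(y)=\sum_{j\ge1}jS(y+jb)+\beta y,\qquad y\in\mathbb R .$$
Since $P'(0)=0$, the function $P(|y|)$ is twice continuously differentiable, with second derivative $k$. Therefore
$$Q(\omega)=P(\omega+b)-2P(\omega)+P(|\omega-b|).$$
On the other hand, telescoping gives
$$S(\omega)=P(\omega+b)-2P(\omega)+P(\omega-b).$$
So $Q=S$ on $[b,\infty)$. For $\omega=b-y\in[0,b]$,
$$S(\omega)-Q(\omega)=P(-y)-P(y)=\sum_{j\ge1}j\int_0^y\big\{|S'(jb-t)|+|S'(jb+t)|-2|S'(jb)|\big\}\,dt .$$
The terms with $j\ge2$ are nonnegative by (ii). When $\omega\ge\omega_0$, the first term is nonnegative by (iv). Hence $Q\le S$ on $[\omega_0,\infty)$.

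It remains to treat $[0,\omega_0]$. We have $Q'(0)=0$ and
$$Q(0)=2P(b)-2P(0)=2b\beta-2\sum_{j\ge1}S(jb)=1 .$$
For $0<\omega<b$,
$$Q'''(\omega)=\{k'(\omega+b)-k'(\omega)\}-k'(\omega)-k'(b-\omega).$$
The expression in braces equals $-\sum_{j\ge1}S'''(\omega+jb)$. By (ii) it is nonnegative, and $k'\le0$ on $(0,\infty)$. So $Q'''\ge0$ on $(0,b)$, and
$$\frac{1-Q(\omega)}{\omega^2}=-\int_0^1(1-t)Q''(t\omega)\,dt$$
is nonincreasing there. For $0<\omega\le\omega_0$, property (iii) now gives
$$\frac{1-Q(\omega)}{\omega^2}\ge\frac{1-Q(\omega_0)}{\omega_0^2}\ge\frac{1-S(\omega_0)}{\omega_0^2}\ge\frac{1-S(\omega)}{\omega^2}.\qquad\square$$

**Proof of Theorem 1.** *The lower bound.* For $p=1$, $\rho(t)=(1+|t|)e^{-|t|}$ is positive, and letting $\delta\to\infty$ in (2) gives $e_1=1$. In this case $S(\omega)=\int_0^\infty re^{-r}e^{-r\omega^2}dr$ is a mixture of Gaussian functions. It belongs to $\mathcal A$, and Lemma 2 gives (10). For $p\ge2$, Lemmas 2 and 4 give
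$$R\ge\frac1I\int|\hat c|^2Q\ge\frac{\Phi(b)}{IN}\ge\frac{e_p}N . \tag{12}$$

We identify a rule with the signed measure having mass $c_i$ at $t_i$. Let $\mu_M$ put equal weights on $M$ points which have spacing $\delta$ and are centered at zero. Then
$$\Big|R(\mu_M)-\frac1M\sum_{k\in\mathbb Z}\rho(k\delta)\Big|\le\frac1{M^2}\sum_{k\in\mathbb Z}|k\rho(k\delta)| . \tag{13}$$
For $p\ge2$, apply (12) to $\mu_M$ and let $M\to\infty$. This gives $\Phi(b)/I\le\sum_k\rho(k\delta)$ for every $\delta$. So the infimum in (2) is attained at $\delta_p=2\pi/b$.

Since $S$ decreases on $[0,\infty)$, we have $\Phi(b)>b\sum_{j\ge0}S(jb)\ge I/2$, and so $e_p>1/2$. For $q=2p\ge4$,
$$I=2\Big(1-\frac1q\Big)\frac{\pi/q}{\sin(\pi/q)}>\frac32,\qquad\Phi(2^{1/4})\le2^{1/4}\Big\{1+2\sum_{j\ge1}(1+2j^4)^{-2}\Big\}<1.46 .$$
Thus $e_p<1$. As $p\to\infty$, $I\to2$ and $\Phi(b')\to b'$ for each fixed $b'>1$. Hence $e_p\to1/2$.

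*The bias and variance.* Put $y_i=x+ht_i$. Formula (8) follows from (4) and (7), since $\max|y_i-x|\to0$ and $\sum|c_i|=O(1)$. Its remainder is uniform on $\Theta_s$.

For the variance, put
$$W=\sum_ic_iw_{y_i},\qquad U(t)=\frac1{hf(x)}\sum_ic_iK\Big(\frac{t-y_i}h\Big),\qquad \zeta^2=\int_{\mathbb R}U^2=\frac{\nu R}{hf(x)^2}.$$
Both $\|W\|_\gamma$ and $\|U\|_\gamma$ are $O(\gamma^{-1/2})$. By (10), $\zeta\ge c_0(N\gamma)^{-1/2}$. Admissibility therefore gives
$$\zeta\to\infty,\qquad D_n\gamma^{-3/2}=o(\zeta). \tag{14}$$

For $v\in W_2^p(\mathbb R)$, the differential equation for $K$ gives
$$f(x)\int_{\mathbb R}Uv+\lambda\int_{\mathbb R}U^{(p)}v^{(p)}=\sum_ic_iv(y_i).$$
Apply this to $\chi v$, where $v\in W_2^p[0,1]$ and $\chi$ is a cutoff as in Lemma 1. By the exponential decay of $K$ and its derivatives,
$$a(W-U,v)=\int_0^1\{f(x)-f\}Uv-\int Uv\,d(F_n-F)+O(e^{-c_0/\gamma})\|v\|_\gamma .$$
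The $L_2$ norm of $U$ outside $|t-x|\le\max|y_i-x|+\sqrt\gamma$ tends to zero. Since $f$ is continuous, $\|\{f(x)-f\}U\|=o(\zeta)$. Taking $v=W-U$ and using (3) and (14), we obtain $\|W-U\|_\gamma=o(\zeta)$.

It follows that $\|W\|=O(\zeta)$, and
$$\Big|\int W^2d(F_n-F)\Big|\le2D_n\|W\|\,\|W'\|=O(\zeta D_n\gamma^{-3/2})=o(\zeta^2).$$
Consequently
$$\int W^2dF_n=f(x)\zeta^2+o(\zeta^2). \tag{15}$$
Multiplying by $\sigma^2/n$ proves (9).

*Part (b).* Exactness of degree $2p$ is sufficient by (8) and Taylor's theorem. The functions $\theta(t)=(t-x)^k$, $1\le k\le2p$, show that it is necessary. If $N\le2p$, apply an exact rule to the polynomial $t\prod_{j\ne i}(t-t_j)$. This gives $c_it_i=0$ for every $i$, so all the weight is at zero and $R=1$.

Now let $M=N-2p+1\ge2$. The rule $\mu_M$ is exact of degree one. Take two of its nodes, together with $L,2L,\dots,(2p-1)L$ for large $L$. Let $\ell_0,\dots,\ell_{2p}$ be the Lagrange polynomials of these $2p+1$ points. At the $k$th point, add the weight
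$$\alpha_k=\ell_k(0)-\int\ell_k\,d\mu_M .$$
The result is an $N$-point rule which is exact of degree $2p$. As $L\to\infty$, each $\ell_k$ converges pointwise to a polynomial of degree at most one, so $\alpha_k\to0$. Since $|\rho|\le1$, we conclude that
$$R_p(N)\le R(\mu_{N-2p+1})\quad\text{for every }\delta>0. \tag{16}$$
Letting $\delta\to\infty$ gives $R_p(2p+1)\le1/2$, and gives (11) for $p=1$. For $p\ge2$, take $\delta=\delta_p$ and use (13).

*Part (c).* Choose $L\to\infty$ so slowly that $L\le\sqrt N$ and $(LN\gamma)^s=o(\lambda)$. Take $\delta=\delta_p$ if $p\ge2$, and $\delta=L^{1/4}$ if $p=1$. Put $M'=\lceil N/L\rceil$ and $M=N-(d+1)M'$. Consider
$$\mu=\mu_M+\sum_{k=1}^{d+1}\alpha_k\,\mu_{M'}(\,\cdot-kLN),$$
which has $N$ distinct nodes for large $n$. It has total mass one and is exact of degree $d$ if
$$\sum_{k=1}^{d+1}\alpha_k\int\Big(k+\frac t{LN}\Big)^ld\mu_{M'}(t)=\mathbf 1\{l=0\}-\int\Big(\frac t{LN}\Big)^ld\mu_M(t),\qquad 0\le l\le d .$$
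The matrix of this system tends to the nonsingular Vandermonde matrix $(k^l)$, and the right side is $O(\delta/L)$. So there is a solution with $\alpha_k=O(\delta/L)$.

On signed measures, $R^{1/2}$ is a translation invariant seminorm. By (13), $R(\mu_M)=\{e_p+o(1)\}/N$ and $R(\mu_{M'})=O(L/N)$. The added terms thus have seminorm $O(\delta/\sqrt{LN})=o(N^{-1/2})$, and $R(\mu)=\{e_p+o(1)\}/N$.

All nodes are $O(LN)$ and the total absolute weight is bounded, so the sequence is admissible. By Taylor's theorem, the expression in braces in (8) is $O\{(LN\gamma)^s\}=o(\lambda)$, uniformly on $\Theta_s$.

*Part (d).* We use the information inequality on a one-parameter subfamily, as is usual for bias–variance bounds; see Low (1995) and Derumigny and Schmidt-Hieber (2023). Fix a smooth $\psi$ which is supported in $[-1,1]$ and equals one near zero. Fix $\eta>0$, and put $\xi=(\eta\lambda)^{1/s}$ and
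$$\theta_u(t)=u\eta\lambda\,\psi\{(t-x)/\xi\}.$$
There is $u_0>0$ such that $\theta_u\in\Theta_s$ for $0\le u\le u_0$ and all large $n$. Since $\theta_u^{(2p)}(x)=0$, preservation of the bias and (7) give $E_u\check\theta=u\eta\lambda+o(\lambda)$.

We may assume that the supremum of the variances is finite. Then $E_u\check\theta$ is continuous on $[0,u_0]$ and differentiable inside it, because the family is a normal exponential family. By the mean value theorem, its derivative is at least $\eta\lambda/2$ at some $u$. Since $D_n=o(\xi)$, the Fisher information is at most $C(\eta\lambda)^2n\xi$ for large $n$, with $C$ independent of $\eta$. The Cramér–Rao inequality gives $\sup_u\operatorname{Var}_u\check\theta\ge c_0/(n\xi)$. As $\operatorname{Var}\hat\theta_\lambda(x)\asymp1/(n\gamma)$, the lower limit of the expression in (d) is at least $c_0\eta^{-1/s}$. Letting $\eta\to0$ completes the proof. $\square$

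## 5 Optimal Variance Reduction for Clustered/Longitudinal Models

Suppose now that
$$Y_{ij}=\theta(X_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,$$
where $m\ge2$ is fixed. The error vectors of different clusters are uncorrelated, with mean zero and positive definite covariance matrix $\Sigma$. The GLS spline $\hat\theta^*_\lambda$ of Lin et al. (2004) minimizes
$$\frac1n\sum_i\{Y_i-u(X_i)\}^TV^{-1}\{Y_i-u(X_i)\}+\lambda\int_0^1\{u^{(p)}\}^2,$$
where $V$ is a fixed positive definite working covariance matrix. Write $V^{-1}=(V^{jk})$. After rescaling $V$ and $\lambda$, we may suppose that $\sum_jV^{jj}=1$.

**(A2)** The design and $\lambda$ are nonrandom. For $j\ne k$, the empirical distribution function of the pairs $(X_{ij},X_{ik})$ is uniformly within $D_n$ of a distribution function with density $f_{jk}\in C^p([0,1]^2)$. With $f_j$ denoting the marginal densities, $f=\sum_jV^{jj}f_j$ is positive on $[0,1]$. Also $\gamma\to0$ and $D_n=o(\gamma^{p+2})$.

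For independent, identically distributed covariate vectors and $p\ge2$, the last condition holds almost surely when $\gamma\asymp n^{-1/(4p+1)}$. Define $h$ from this $f$, and put
$$\tilde\theta^*_\lambda(x)=\sum_ic_i\hat\theta_\lambda^*(x+ht_i),\qquad\Gamma=V^{-1}\Sigma V^{-1},\qquad\tau(x)=\sum_j\Gamma_{jj}f_j(x).$$

**Theorem 2** *Assume (A2) and fix $x\in(0,1)$. For every admissible sequence of rules and every $\theta\in C^{2p}[0,1]$,*
$$E\tilde\theta^*_\lambda(x)-E\hat\theta^*_\lambda(x)=\sum_ic_i\theta(x+ht_i)-\theta(x)+o(\lambda), \tag{17}$$
$$\operatorname{Var}\tilde\theta^*_\lambda(x)=\frac{\nu\,\tau(x)}{nhf(x)^2}\,R\,\{1+o(1)\}. \tag{18}$$
*The remainder in (17) is uniform on $\Theta_s$. Hence the lower bound $e_p/N$ and parts (b) and (c) of Theorem 1 hold for the GLS spline.*

Thus the optimal ratio depends on neither the true nor the working covariance. As in section 2, the three-point rule in Theorem 2 of Paige et al. (2007) preserves the bias for all $\theta\in C^{2p}[0,1]$ only when $p=1$.

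**Proof of Theorem 2.** Let $F_{n,j}$ be the empirical distribution function of $X_{1j},\dots,X_{nj}$. Then $F_n=\sum_jV^{jj}F_{n,j}$ satisfies (A1). We define $a$, $w_y$, $W$ and $\zeta$ from it as before. Put
$$a^*(u,v)=\frac1n\sum_iu(X_i)^TV^{-1}v(X_i)+\lambda\int_0^1u^{(p)}v^{(p)} .$$
Since $V$ is positive definite, $a^*(u,u)\ge c_0\|u\|_\gamma^2$ for large $n$.

Write $[u]=\|u\|_1+\|u'\|_1$, so that $[u]\le C\|u\|_\gamma/\gamma$. By (5), $[w_y]\le C/\gamma$. Substituting $u(t)=u(1)-\int_t^1u'$, and likewise for $v$, gives
$$\frac1n\sum_iu(X_{ij})v(X_{ik})=\iint u(t)v(t')f_{jk}(t,t')\,dt\,dt'+O(D_n[u][v]),\qquad j\ne k. \tag{19}$$

First we consider the bias $B_n=E\hat\theta_\lambda^*-\theta$. It satisfies
$$a^*(B_n,v)=-\lambda\int\theta^{(p)}v^{(p)} . \tag{20}$$
Hence $\|B_n\|_\gamma\le C\gamma^p$, which gives $\|B_n^{(p)}\|\le C$ and $[B_n]\le C\gamma^{p-1}$.

Let $g=\sum_{j\ne k}V^{jk}f_{jk}$, a symmetric kernel, and let $Tu=fu+\int g(\cdot,t)u(t)\,dt$. For $u\in C^1[0,1]$,
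$$\int u\,Tu=\lim_n\frac1n\sum_iu(X_i)^TV^{-1}u(X_i)\ge c_0\|u\|^2 .$$
So $T$ is invertible on $L_2[0,1]$. If $Tu=\psi\in C^p$, the identity $u=\{\psi-\int g(\cdot,t)u(t)dt\}/f$ shows that $\|u\|_{C^p}\le C\|\psi\|_{C^p}$. By (3), (19) and (20),
$$\int B_n\psi=a^*(B_n,u)-\lambda\int B_n^{(p)}u^{(p)}+O(D_n[B_n]\|u\|_{C^1})=O(\lambda)\|\psi\|_{C^p}.$$
The map $y\mapsto g(\cdot,y)$ is uniformly continuous into $C^p$. The functions $G_n(y)=\lambda^{-1}\int B_n(t)g(t,y)\,dt$ therefore form a bounded equicontinuous family.

Using (19), (20) and Lemma 1, we obtain, uniformly for $y$ near $x$,
$$\begin{aligned}B_n(y)=a(B_n,w_y)&=-\lambda\int\theta^{(p)}w_y^{(p)}-\lambda\int G_nw_y+O(D_n\gamma^{p-2})\\&=\frac{\lambda}{f(y)}\{(-1)^{p-1}\theta^{(2p)}(y)-G_n(y)\}+o(\lambda).\end{aligned}$$
Thus $\max_i|B_n(x+ht_i)-B_n(x)|=o(\lambda)$, which proves (17). All these bounds are uniform on $\Theta_s$.

Next we consider the variance. Define $W^*$ by $a^*(W^*,v)=\sum_ic_iv(x+ht_i)$. Then
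$$n\operatorname{Var}\tilde\theta^*_\lambda(x)=|W^*|_n^2,\qquad\text{where }|u|_n^2=\frac1n\sum_iu(X_i)^T\Gamma u(X_i)\le C\|u\|_\gamma^2 .$$
Since $\|W\|_1\le C$ and $[W]\le C/\gamma$, (19) gives
$$|a^*(W^*-W,v)|=|(a^*-a)(W,v)|\le C(1+D_n\gamma^{-2})\|v\|_\gamma .$$
Hence $|W^*-W|_n=O(1)=o(\zeta)$. The off-diagonal terms of $|W|_n^2$ are $O(1)$, again by (19). The argument for (15), applied to each $F_{n,j}$, shows that the diagonal terms sum to $\tau(x)\zeta^2+o(\zeta^2)$. Since $\tau(x)>0$, this proves (18). The remaining assertions follow as in Theorem 1. $\square$

## 6 Numerical Values

Table 1 gives rounded evaluations of (2). They are not used in the proofs.

| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $e_p$ | 1 | 0.874 | 0.774 | 0.715 |
| $\delta_p$ | $\infty$ | 5.32 | 5.23 | 5.31 |

Table 1: The sharp constant and the optimal spacing, in units of $h$.

For the cubic spline,
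$$\rho(t)=e^{-u}\big(\cos u+\sin u+\tfrac23u\sin u\big),\qquad u=|t|/\sqrt2 .$$
Neighboring estimates at the optimal spacing have correlation about $-0.066$, which is why $e_2<1$. Table 2 gives the bounds (10) and (16), the latter with $\delta=\delta_2$.

| $N$ | 5 | 10 | 25 | 100 |
|---|---|---|---|---|
| Lower bound | 0.175 | 0.0874 | 0.0349 | 0.00874 |
| Upper bound | 0.467 | 0.127 | 0.0400 | 0.00902 |

Table 2: Bounds on $R_2(N)$, rounded to three significant digits.

We have not determined $R_p(N)$ exactly for a given $N\ge2p+1$. The nearly optimal rules use distant nodes, which enlarge the higher order bias, so large samples may be needed before these variance ratios yield gains in mean squared error.
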